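\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[font=small,labelfont=bf]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathcal N}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Metric Entropy Determines the Minimax Risk of\\ Sequential Black-Box Gradient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a gradient in $\R^p$ can be estimated from noisy function values when the Taylor remainder at the point of interest is bounded by $a\|x-x_0\|^\beta$, with $\beta>2$. For every norm, we determine the large-sample minimax mean squared error up to a power of $\log p$. For designs fixed in advance, it is given by the Kolmogorov widths of the unit ball, and a linear finite-difference scheme attains it. For sequential designs, it is given by the entropy numbers of the projections of the unit ball. Comparing the two formulas shows, norm by norm, whether finite differences are nearly the best possible and by how much they can otherwise be beaten.
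\end{abstract}

\section{Introduction}
Sensitivity analysis and descent algorithms both require the gradient of a performance measure. When the system is a black box that returns only noisy function values, the usual tool is the finite-difference method, whose step size trades a Taylor-remainder bias against simulation noise. For a cubic remainder and a budget of $n$ evaluations, the central finite-difference (CFD) scheme has a mean squared error (MSE) of order $n^{-2/3}$ \cite{fox,zazanis}. See \cite{asmussen} Chapter 7 for background, and \cite{spall} for schemes that perturb all inputs at once.

Lam, Li and Zhang \cite{lam} asked whether any other estimator can do better. They considered functions on $\R^p$ whose remainder at the single point $x_0$ is at most a multiple of $\|x-x_0\|_q^3$, for $q\in\{1,2,\infty\}$. In units of $n^{-2/3}$, CFD has risk of order $p^{5/3}$. Their lower bounds for general estimators, with design points chosen in advance, are of order $p$ for $q=1$ and of order $1$ for $q=2,\infty$. This leaves a polynomial gap for each of the three norms. It also leaves open which property of the norm controls the risk, and what can be gained by choosing each design point after seeing the earlier outputs, as a simulation user is free to do.

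We answer these questions for every norm and every order of smoothness $\beta>2$. Let $K$ be the unit ball of the norm. Let $e_m(K)$ be the smallest radius for which $2^{m-1}$ Euclidean balls cover $K$, and let $P_F$ be the orthogonal projection onto a subspace $F$. For $\beta=3$, in the same units and up to powers of $\log p$, the large-sample minimax risks of fixed and sequential designs are respectively
\[
\sup_F\frac{(\dim F)^{5/3}}{e_1(P_FK)^2}
\qquad\text{and}\qquad
\sup_F\frac{(\dim F)^{5/3}}{\sup_{m\ge1}m^{1/3}e_m(P_FK)^2}.
\]
Thus a fixed design benefits only from how far $K$ extends, while a sequential design also benefits from the number of well-separated points in $K$. For norms with enough symmetries one can take $F=\R^p$. Linear finite differences are then nearly optimal among all procedures exactly when $e_m(K)/e_1(K)$ decays at least as fast as $m^{-1/6}$, up to logarithms. This holds for $\ell_q$ if and only if $q\le3/2$. It fails for the nuclear norm, although it holds for $\ell_1$. For $\ell_\infty$, the $p^{5/3}$ of CFD falls to $p^{2/3}$ with the best fixed design and to $p^{1/3}$ with the best sequential one.

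The main work is the sequential upper bound, which has two steps. We first turn the entropy of $K$ into a family of finite-difference formulas indexed by a vector parameter. We then adjust this parameter by feedback, using a noisier but less biased estimate as a reference. The bias of the formula is the gradient of a bounded function of the parameter, so the feedback performs gradient descent on that function and the bias must be small on average. The sequential lower bound comes from functions that hide a net approximation of each design point, with finer nets at larger distances.

Several tools are borrowed. Our duality lemma is in the spirit of Elfving's theorem \cite{elfving}, and we combine it with Sudakov's inequality \cite{ledoux} and Pisier's $K$-convexity bound \cite{pisier}. We represent a point by an exponential family with that mean, as in the entropic barrier \cite{bubeck}, and regularize by a Moreau envelope. The feedback analysis uses F\"ollmer's drift \cite{follmer,lehec} and Gaussian smoothing that shrinks as noise accumulates, a device familiar from stochastic localization \cite{eldan}. Combining estimators across step sizes is the idea behind multilevel Monte Carlo \cite{giles}. The lower bounds use the van Trees inequality \cite{gill} and chaining.

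Besides \cite{lam}, lower bounds for black-box gradient estimation appear in \cite{alab}, and pilot runs for tuning the step size are studied in \cite{lilampeng}. In zeroth-order optimization with Euclidean smoothness, a Taylor-remainder condition gives an upper bound with dimension factor $p^{2-1/\beta}$ \cite{novitskii}. A H\"older condition on the derivatives improves this to $p^{2-2/\beta}$ \cite{akhavan}, which was recently shown to be sharp \cite{zhang,loginov}. The functions here need not even be continuous away from $x_0$, so those derivative-based arguments do not apply. Our model is approximately linear in the sense of \cite{sacks}. When the model error is uniformly bounded but does not vanish near the origin, its amplification by about $\sqrt p$ can be unavoidable with polynomially many queries \cite{lattimore}. General bounds on the value of adaptivity in linear problems are given in \cite{krieg}. Finally, in classical minimax theory the entropy of the parameter space raises the risk \cite{yang}. Here the entropy is that of the design set, and it lowers the risk.

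Section \ref{sec:fixed} introduces the setting and treats fixed designs. Section \ref{sec:seq} treats sequential designs and gives examples. Section \ref{sec:conclusion} concludes. The appendices state the cited results and contain the remaining proofs.

\section{Minimax Risk for Fixed Designs}\label{sec:fixed}
Section \ref{sec:setting} defines the risks and gives two lemmas that are used for both kinds of design. Section \ref{sec:linear} determines the risk of fixed designs and shows that linear estimators are nearly optimal.

\subsection{Setting}\label{sec:setting}
We take $x_0=0$. Let $K\subset\R^p$ be a compact neighborhood of the origin with $tK\subset K$ for $|t|\le1$, and let $\|x\|=\min\{t\ge0:x\in tK\}$. This covers every norm, and $K$ need not be convex. Given $a>0$ and $\beta>2$, consider the class of Borel functions
\begin{equation}\label{class}
\mathcal A=\big\{f:\ |f(x)-g(x)|\le a\|x\|^\beta\text{ for all $x$, for some polynomial $g$ of degree less than }\beta\big\}.
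\end{equation}
Our target is $v=\nabla f(0)$. The classes in \cite{lam} correspond to $\beta=3$ and the $\ell_q$-norm, with $a/6$ in place of $a$. They also require a Hessian at $0$. This makes no difference below, since all functions in our lower bounds are linear near $0$.

Each evaluation at $x$ returns a fresh independent copy of a random variable $Y(x)$ with mean $f(x)$. The noise class $\mathcal B$ requires variance at most $b$ and fourth central moment at most $\kappa b^2$, for a fixed $\kappa\ge3$. A \emph{fixed design} selects all points, possibly at random, before any output is seen. A \emph{sequential design} may use the earlier outputs. We write $R^\fix(n)$ and $R^\seq(n)$ for the minimax $L_2$-risk
\[
\inf\ \sup_{\mathcal A,\,\mathcal B}\ E|\widehat v-v|^2,
\]
where the infimum is over all estimators and all designs of the given kind with at most $n$ evaluations. Here $|\cdot|$ is the Euclidean norm. Since $K$ is arbitrary, a linear change of variables covers every positive definite quadratic loss.

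Put
\[
\gamma=\frac1{2\beta},\qquad \varrho_n=a^{2/\beta}\Big(\frac bn\Big)^{1-1/\beta},\qquad \Gamma(K)=\sup_{m\ge1}m^\gamma e_m(K).
\]
The two geometric quantities in our results are
\begin{equation}\label{psi}
\Psi^\fix=\sup_F\frac{(\dim F)^{2-2\gamma}}{e_1(P_FK)^2},\qquad
\Psi^\seq=\sup_F\frac{(\dim F)^{2-2\gamma}}{\Gamma(P_FK)^2},
\end{equation}
where $F$ ranges over nonzero subspaces of $\R^p$. By symmetry $e_1(P_FK)=\max_{x\in K}|P_Fx|$. Its minimum over subspaces of dimension $d$ is the Kolmogorov $(p-d)$-width of $K$.

Throughout, $c,C>0$ depend only on $\beta$ and may change between lines. We write $Z$ for a standard normal vector, $\preceq$ for the positive semidefinite order, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. Replacing $f(x)$ by $f(tx)/(at^\beta)$, with $a^2t^{2\beta}=b/n$, shows that each risk is $\varrho_n$ times its value at $(a,b)=(1,n)$.

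For upper bounds we work in the following \emph{canonical problem}. The function is
\[
f(x)=v^Tx+r(x),\qquad |r(x)|\le\|x\|^\beta .
\]
A \emph{measurement of effort $\tau$} at $x$ returns $f(x)+\tau^{-1/2}\zeta$, with $\zeta$ a fresh standard normal variable. A \emph{scheme} makes a fixed number of measurements, of total effort at most $1$, and uses a fixed number of auxiliary standard normal variables. Points and efforts may be chosen sequentially. A scheme is \emph{stable} if its error is always at most a constant, not depending on $f$, times $1+\sum|\zeta|$, where the sum is over all these normal variables.

\begin{lemma}\label{reduction}
Let $M>0$. Suppose every nonzero subspace $F$ contains a subspace $F'$, with $\dim F'\ge\frac12\dim F$, such that some stable scheme estimates $P_{F'}v$ with MSE at most $M$ for all $f$ in the canonical problem. Then
\[
R^\seq(n)\le C(\log3p)^{2-1/\beta}M\varrho_n
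\]
for all $n\ge n_0$, where $n_0$ depends only on the schemes, $\beta$ and $\kappa$. If the schemes are linear estimators with fixed points and efforts, then a linear estimator with a fixed design attains this bound.\hfill\qed
\end{lemma}

The proof is in Appendix \ref{missing}. The next lemma converts information about all projections into a design for one prescribed subspace. Let $s_1(H)\ge s_2(H)\ge\cdots$ denote singular values.

\begin{lemma}\label{duality}
Let $d\le p$ and $B>0$. Let $\mathcal M$ be a set of $p\times d$ matrices such that
\[
\sup_{M\in\mathcal M}\tr(M^TH)\ge s_j(H)\,j^{1-\gamma}/B
\]
for every $p\times d$ matrix $H$ and every $j\le d$. Then $\gamma J/(2Bd^\gamma)\in\conv\mathcal M$ for every isometry $J:\R^d\to\R^p$.\hfill\qed
\end{lemma}

\begin{proof}
Since $\sum_{j\le d}j^{\gamma-1}\le d^\gamma/\gamma$, we have
\[
\tr(J^TH)\le\sum_{j\le d}s_j(H)\le\frac{Bd^\gamma}{\gamma}\sup_{M\in\mathcal M}\tr(M^TH).
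\]
By separation, $\gamma J/(Bd^\gamma)$ lies in the closure of $\conv\mathcal M$. The hypothesis with $j=1$ shows that $0$ is an interior point of $\conv\mathcal M$. Hence half of this matrix lies in $\conv\mathcal M$ itself.
\end{proof}

\subsection{Near Optimality of Linear Estimators}\label{sec:linear}
The following theorem shows that, for every norm, nonlinear processing of a fixed design gains at most a logarithmic factor.

\begin{theorem}\label{thm:fixed}
Let $\mathcal A$ be defined by \eqref{class} and $\Psi^\fix$ by \eqref{psi}. Then
\[
\tfrac12\Psi^\fix\varrho_n\ \le\ R^\fix(n)\ \le\ C(\log3p)^2\,\Psi^\fix\varrho_n .
\]
The lower bound holds for every $n\ge1$. The upper bound holds for $n\ge n_0(K,\beta,\kappa)$ and is attained by a linear estimator.\hfill\qed
\end{theorem}

\begin{proof}
For the lower bound take $a=1$ and $\Nor(0,n)$ noise. Fix $F$ of dimension $d$, and put $\rho=e_1(P_FK)$, $h=d^\gamma$ and $\varsigma=h^{\beta-1}/\rho$. Draw $v\sim\Nor(0,\varsigma^2P_F)$ and define
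\[
f_v(x)=v^Tx-1_{\{\|x\|>h\}}\,\|x\|^\beta\sin\big(v^Tx/\|x\|^\beta\big).
\]
Then $f_v\in\mathcal A$ and $\nabla f_v(0)=v$. Let $\nabla_v$ denote the gradient in $v\in F$. If $\|x\|\le h$, then $|\nabla_vf_v(x)|^2\le\rho^2h^2$. If $\|x\|>h$, then $(1-\cos u)^2\le u^2$ gives
\[
E|\nabla_vf_v(x)|^2\le\frac{\varsigma^2|P_Fx|^4}{\|x\|^{2\beta}}\le\varsigma^2\rho^4h^{4-2\beta}=\rho^2h^2 .
\]
The design is independent of $v$. Conditioning on it and applying Lemma \ref{cited}(a), the Bayes risk is at least
\[
\frac{d^2}{\rho^2h^2+d/\varsigma^2}=\frac{d^{2-2\gamma}}{2\rho^2}.
\]

For the upper bound, let $J$ be an isometry from $\R^d$ onto $F$, and let $\mathcal M=\{xu^T:x\in K,\ |u|=1\}$. If $F_j$ is spanned by the top $j$ left singular vectors of $H$, then
\[
\sup_{M\in\mathcal M}\tr(M^TH)=\max_{x\in K}|H^Tx|\ge s_j(H)\,e_1(P_{F_j}K)\ge s_j(H)\,j^{1-\gamma}/\sqrt{\Psi^\fix}.
\]
Lemma \ref{duality} gives a finite convex combination $tJ=\sum_i\pi_ix_iu_i^T$ with $t\ge c/(d^\gamma\sqrt{\Psi^\fix})$. The matrix $\sum_i\pi_iu_iu_i^T$ has trace one. Its eigenvectors with eigenvalue at most $2/d$ therefore span a subspace $V$ of dimension at least $d/2$.

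Let $Y_i$ be a measurement of effort $\pi_i$ at $hx_i$, with $h=d^\gamma$. The vector $\sum_i\pi_iY_iP_Vu_i$ estimates $th\,P_VJ^Tv$. Its total variance is at most $1$. By the Cauchy--Schwarz inequality, its bias has length at most $h^\beta\sqrt{2/d}=\sqrt2$. Thus $P_{JV}v$ is estimated with MSE at most $3/(th)^2\le C\Psi^\fix$, and Lemma \ref{reduction} completes the proof.
\end{proof}

\section{Minimax Risk for Sequential Designs}\label{sec:seq}
Section \ref{sec:main} states our main theorem and proves its lower bound. Sections \ref{sec:tunable} and \ref{sec:feedback} prove its upper bound. Section \ref{sec:symmetric} evaluates the risks for norms with symmetries.

\subsection{General Norms}\label{sec:main}

\begin{theorem}\label{thm:seq}
Let $\mathcal A$ be defined by \eqref{class} and $\Psi^\seq$ by \eqref{psi}. Then
\[
c\,\Psi^\seq\varrho_n\ \le\ R^\seq(n)\ \le\ C(\log3p)^{9/2-1/\beta}\,\Psi^\seq\varrho_n ,
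\]
where $c$ and $C$ depend only on $\beta$. The lower bound holds for every $n\ge1$, and the upper bound for $n\ge n_0(K,\beta,\kappa)$.\hfill\qed
\end{theorem}

The functions used for Theorem \ref{thm:fixed} are uninformative only at typical points, and a sequential design can search for the other points. We therefore use functions that limit the information at every point.

\begin{proof}[Proof of the lower bound]
Take $a=1$ and $\Nor(0,n)$ noise. Fix $F$ of dimension $d$ and write $\Gamma=\Gamma(P_FK)$. For each $k\ge0$, choose a net in $F$ of at most $2^{2^k-1}$ points that covers $P_FK$ at radius $\Gamma2^{-k\gamma}$. For $k=0$ take $\{0\}$. For $x\neq0$, let $\phi_k(x)$ be a point of the $k$th net nearest to $P_Fx/\|x\|$, with ties broken by a fixed order, and put $\phi_k(0)=0$.

Draw $v\sim\Nor(0,\varsigma^2P_F)$, with $\varsigma$ chosen below. For $k\ge1$, the differences $\phi_k(x)-\phi_{k-1}(x)$ take at most $4^{2^k}$ values, each of length at most $3\Gamma2^{-k\gamma}$. Since $\sum_{k\ge1}2\cdot4^{2^k}\exp(-9\cdot2^{k-1})<1/2$, a union bound gives an event $\Omega$ of probability at least $1/2$ on which
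\[
|v^T(\phi_k(x)-\phi_{k-1}(x))|\le9\varsigma\Gamma\,2^{k(1/2-\gamma)}\quad\text{for all $x$ and all $k\ge1$.}
\]
Note that $1/2-\gamma=\gamma(\beta-1)$. Summing over $k$, we have on $\Omega$
\begin{equation}\label{chain}
|v^T\phi_k(x)|\le C_1\varsigma\Gamma\,2^{k\gamma(\beta-1)},
\end{equation}
where $C_1$ depends only on $\beta$.

Choose $h$ and $\varsigma$ so that $C_1\varsigma\Gamma=h^{\beta-1}$ and $4h^2\Gamma^2\varsigma^2=d$. Then $h^{2\beta}=C_1^2d/4$. Let $k(x)$ be the smallest $k\ge0$ with $\|x\|<h2^{(k+1)\gamma}$, and define
\[
f_v(x)=v^Tz(x),\qquad z(x)=P_Fx-\|x\|\,\phi_{k(x)}(x).
\]
If $k(x)=0$, then $f_v(x)=v^Tx$. Otherwise $2^{k(x)\gamma}\le\|x\|/h$, and \eqref{chain} gives $|f_v(x)-v^Tx|\le\|x\|^\beta$. Hence $f_v\in\mathcal A$ on $\Omega$. Moreover, for every $x$,
\[
|z(x)|\le\|x\|\,\Gamma2^{-k(x)\gamma}\le2h\Gamma .
\]

Under any sequential design, the posterior of $v$ is normal on $F$. Its precision matrix is $\varsigma^{-2}I+n^{-1}\sum_jz(x_j)z(x_j)^T$, whose trace is at most $2d/\varsigma^2$. By the arithmetic-geometric mean inequality, the posterior density is at most $(\pi\varsigma^2)^{-d/2}$. A ball in $F$ of squared radius $d\varsigma^2/100$ has volume at most $(2\pi e\varsigma^2/100)^{d/2}$. Therefore every estimator satisfies
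\[
P\big(|\widehat v-v|^2\le d\varsigma^2/100\big)\le(2e/100)^{d/2}\le1/4 .
\]
Conditionally on $\Omega$, this probability is at most $1/2$. The worst-case risk over $\mathcal A$ is thus at least $d\varsigma^2/200=d^2/(800h^2\Gamma^2)=c\,d^{2-2\gamma}/\Gamma^2$.
\end{proof}

\subsection{Tunable Finite Differences}\label{sec:tunable}
We now construct weights $w_i(z)$ on finitely many points, depending on a parameter $z$. Differentiating $\sum_iw_i(z)f(x_i)$ in $z$ gives a finite-difference formula for each value of $z$. In the next lemma, Assertion 1 describes its mean, Assertion 2 bounds its noise, and Assertion 3 says that its signal is nondegenerate on average. We write $\mathrm D\chi$ for the Jacobian of $\chi$.

\begin{lemma}\label{tunable}
Let $J:\R^d\to\R^p$ be an isometry. There are a number
\[
t\ge\frac{c}{d^\gamma\sqrt{\Psi^\seq}\,\log3p}
\]
and a symmetric $d\times d$ matrix $T$, acting as the identity on a subspace $V$ of dimension at least $d/2$, such that the following holds with $L=tJT$. There are finitely many points $x_i\in\R^p$, smooth functions $w_i,\lambda_i:\R^d\to(0,1]$ with $\sum_i\lambda_i=1$, and a smooth map $\chi:\R^d\to\R^d$, satisfying for all $z$:
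\begin{enumerate}
\item $\sum_iw_i(z)x_i=L\chi(z)$ and $\sum_iw_i(z)\|x_i\|^\beta\le1$.
\item $\sum_i\nabla w_i(z)\nabla w_i(z)^T/\lambda_i(z)\preceq(128/d)I$.
\item $\mathrm D\chi(z)$ is symmetric, $0\preceq\mathrm D\chi(z)\preceq I$, and $A_0:=E\,\mathrm D\chi(Z)\succeq I/2$.\hfill\qed
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: From entropy to a polytope.} For a finite symmetric set $S\subset K$ with $|S|\ge2$, put $m_S=\log_2|S|$ and $\widetilde S=m_S^{\gamma-1/2}S$. For every nonzero subspace $F$,
\begin{equation}\label{width}
\sup_SE\max_{x\in\widetilde S}x^TP_FZ\ \ge\ c\,\Gamma(P_FK).
\end{equation}
Indeed, if $\epsilon<e_m(P_FK)$, then $K$ contains $2^{m-1}+1$ points whose projections are $\epsilon$-separated. Together with their negatives they form a set $S$ with $m_S\le2m$. Lemma \ref{cited}(b) bounds the corresponding expectation below by $c\,m^\gamma\epsilon$.

Let $\mathcal M$ consist of the matrices $E[\Phi(Z)Z^T]$, where $\Phi:\R^d\to\widetilde S$ is measurable and $S$ is any set as above. Let $F_j$ be spanned by the top $j$ left singular vectors of $H$, so that $HH^T\succeq s_j(H)^2P_{F_j}$. By Jensen's inequality, the mean of a convex function of a centered normal vector increases with its covariance. Hence, by \eqref{width} and \eqref{psi},
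\[
\sup_{M\in\mathcal M}\tr(M^TH)=\sup_SE\max_{x\in\widetilde S}x^THZ\ \ge\ c\,s_j(H)\,j^{1-\gamma}/\sqrt{\Psi^\seq}.
\]
Lemma \ref{duality} now gives a finite convex combination with positive coefficients,
\[
t_1J=\sum_j\pi_jE[\Phi_j(Z)Z^T],\qquad \Phi_j:\R^d\to\widetilde S_j,\qquad t_1\ge c/(d^\gamma\sqrt{\Psi^\seq}).
\]
We may assume that one of the $S_j$ spans $\R^p$. To arrange this, give weight $1/2$ to such a set with a constant map $\Phi_j$, which only halves $t_1$.

The Minkowski sum $Q=\sum_j\pi_j\conv\widetilde S_j$ is the unit ball of a norm $\|\cdot\|_Q$, and $\sum_j\pi_j\Phi_j$ takes values in $Q$. Lemma \ref{cited}(c) gives $E\|t_1JZ\|_Q\le C\log3p$. Set $t=t_1/(200C\log3p)$. By covariance monotonicity and Markov's inequality,
\begin{equation}\label{inQ}
P(tJTZ\notin Q)\le1/200\qquad\text{whenever }0\preceq T\preceq I .
\end{equation}

\emph{Step 2: Exponential weights.} Fix any $0\preceq T\preceq I$ and put $L=tJT$. Write $m_j=m_{S_j}$ and $\mu_j=128m_j/d$, and define
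\[
\Lambda(\xi)=\sum_j\frac{\pi_j}{\mu_j}\log\Big(\frac1{|S_j|}\sum_{x\in\widetilde S_j}\exp(\mu_j\xi^Tx)\Big),\qquad\xi\in\R^p .
\]
This function is smooth and even, has a positive definite Hessian, and satisfies
\begin{equation}\label{softmax}
\Lambda(0)=0,\qquad\Lambda(\xi)\ge\max_{x\in Q}\xi^Tx-d/128 .
\end{equation}
Let $\xi(z)$ be the unique minimizer of $\Lambda(\xi)+\frac12|z-L^T\xi|^2$, and put $\chi(z)=z-L^T\xi(z)$. By the implicit function theorem, both are smooth in $(z,T)$. The first-order condition and its derivative give
\begin{equation}\label{foc}
\nabla\Lambda(\xi(z))=L\chi(z),\qquad \mathrm D\xi=(\nabla^2\Lambda+LL^T)^{-1}L,\qquad \mathrm D\chi=I-L^T(\nabla^2\Lambda+LL^T)^{-1}L .
\end{equation}
In particular $\mathrm D\chi$ is symmetric and $0\preceq\mathrm D\chi\preceq I$.

Let $\nu_j$ be the probability distribution on $\widetilde S_j$ proportional to $\exp(\mu_j\xi(z)^Tx)$, and let $\Sigma_j$ be its covariance. For each pair $i=(j,x)$ with $x\in\widetilde S_j$, set
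\[
x_i=\sqrt{m_j}\,x,\qquad\lambda_i(z)=\pi_j\nu_j(x),\qquad w_i(z)=\lambda_i(z)/\sqrt{m_j}.
\]
Then $\sum_iw_ix_i=\nabla\Lambda(\xi(z))$ and $\|x_i\|^\beta\le m_j^{\gamma\beta}=\sqrt{m_j}$, which proves Assertion 1. Since $\nabla^2\Lambda=\sum_j\pi_j\mu_j\Sigma_j$, we also have
\[
\sum_i\frac{\nabla w_i\nabla w_i^T}{\lambda_i}=\sum_j\frac{\pi_j\mu_j^2}{m_j}\,\mathrm D\xi^T\Sigma_j\mathrm D\xi=\frac{128}d\,\mathrm D\xi^T(\nabla^2\Lambda)\mathrm D\xi\preceq\frac{128}d(I-\mathrm D\chi).
\]
The last step replaces $\nabla^2\Lambda$ by $\nabla^2\Lambda+LL^T$ and uses \eqref{foc}. This proves Assertion 2.

\emph{Step 3: Choice of $T$.} Write $A_T=E\,\mathrm D\chi(Z)$, which is continuous in $T$ by dominated convergence. Comparing the minimizer $\xi=\xi(z)$ with $0$ gives
\[
\tfrac12|L^T\xi|^2\le\xi^TLz-\Lambda(\xi).
\]
If $Lz\in Q$, then \eqref{softmax} yields $|z-\chi(z)|\le\sqrt d/8$. For every $z$ we have $|z-\chi(z)|\le|z|$, because $\chi(0)=0$ and $0\preceq I-\mathrm D\chi\preceq I$. Gaussian integration by parts, \eqref{inQ} and $E|Z|^4\le3d^2$ now give
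\[
\tr(I-A_T)=E\,Z^T(Z-\chi(Z))\le d/8+\sqrt{3d^2/200}\le d/4 .
\]
Thus, for every $T$, at least $d/2$ eigenvalues of $A_T$ exceed $1/2$.

Let $\Pi$ be the Hilbert--Schmidt projection onto $\mathcal T=\{T:0\preceq T\preceq I\}$. By Brouwer's theorem, the map $T\mapsto\Pi(T+A_T-I/2)$ has a fixed point $T$. This $T$ maximizes $\tr((A_T-I/2)T')$ over $T'\in\mathcal T$. Consequently $Tu=u$ for every eigenvector $u$ of $A_T$ with eigenvalue above $1/2$, and $Tu=0$ for every eigenvector with eigenvalue below $1/2$. The second case cannot occur, since $Tu=0$ implies $Lu=0$ and then $A_Tu=u$ by \eqref{foc}. Hence $A_T\succeq I/2$. Taking $V$ to be the span of the eigenvectors of the first kind completes the proof.
\end{proof}

\subsection{Bias Removal by Feedback}\label{sec:feedback}
Fix the objects of Lemma \ref{tunable}. We will estimate $\theta=L^Tv$ in the canonical problem. Given $\eta\in(0,1/2]$, write
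\[
\overline\varphi(s,y)=E\,\varphi(y+\sqrt{1-\eta s}\,Z),\qquad s\in[0,1],\ y\in\R^d,
\]
for the smoothing of a bounded function $\varphi$. It solves the backward heat equation
\begin{equation}\label{heat}
\partial_s\overline\varphi+\tfrac\eta2\tr\nabla^2\overline\varphi=0 .
\end{equation}
For a step size $h>0$, put
\[
A(s,y)=\overline{\mathrm D\chi}(s,y),\qquad U(s,y)=\frac1h\sum_i\overline w_i(s,y)\,r(hx_i),\qquad\omega=h^{\beta-1}.
\]
The matrix $A$ is known, and $A(0,0)=A_0$. The function $U$ is unknown, but by Assertion 1 it is the smoothing of a function bounded by $\omega$. In particular $|U|\le\omega$ and $|\nabla U|\le2\omega$.

A \emph{probe of effort $\tau$ at $(s,y)$} takes a measurement $Y_i$ of effort $\tau\overline\lambda_i(s,y)$ at each point $hx_i$, and forms $h^{-1}\sum_iY_i\nabla\overline w_i(s,y)$. By the Cauchy--Schwarz inequality, Assertion 2 also holds for $\overline w_i$ and $\overline\lambda_i$. So the noise of this vector is normal, with a known covariance at most $128I/(d\tau h^2)$. The probe adds independent normal noise to reach exactly this covariance. By Assertion 1, it returns
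\begin{equation}\label{probe}
A(s,y)\,\theta+\nabla U(s,y)+\Nor\Big(0,\frac{128}{d\tau h^2}I\Big).
\end{equation}

At a fixed $y$, the squared bias in \eqref{probe} can be of order $\omega^2$. The next lemma reduces it to about $\omega\sigma$, where $\sigma$ is the noise level per coordinate of a reference estimate. Call $\widehat\theta$ a \emph{$(\sigma,D)$-estimate} if, for every $f$, it can be written as
\[
\widehat\theta=\theta+\epsilon+\sigma Z,\qquad E|\epsilon|^2\le D,
\]
where $\epsilon$ and the standard normal vector $Z$ may be dependent.

\begin{lemma}\label{refine}
There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\in(0,1/4]$, $\eta\in(0,1/2]$ and $\tau,\sigma>0$, and set $h^2=128/(d\tau\delta^2\sigma^2)$. Using finitely many probes of total effort $\tau$, one can turn a $(\sigma,D)$-estimate into a $(4\delta\sigma,D')$-estimate, where
\[
D'=C_0\Big(D+\frac{\omega\sigma}{\sqrt\eta}+\sigma^2d^2\exp\Big(-\frac{\delta^2}{4\eta}\Big)\Big).
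\]
This operation preserves stability.\hfill\qed
\end{lemma}

\begin{proof}
\emph{Step 1: The reference process.} Put $O_1=\widehat\theta+\sigma Z'$, with $Z'$ an independent standard normal vector. The law of $O_1$ is a mixture of the laws $\Nor(\theta+\epsilon+\sigma Z,\sigma^2I)$. The same mixture of the laws $\Nor(\theta+\sigma Z,\sigma^2I)$ is $\Nor(\theta,2\sigma^2I)$. By joint convexity, the Kullback--Leibler divergence of the first mixture from the second is at most $D/(2\sigma^2)$.

Join $O_0=0$ to $O_1$ by an independent Brownian bridge of variance rate $2\sigma^2$. This does not require $\theta$. The law of the path has the same divergence from that of a Brownian motion with drift $\theta$ and variance rate $2\sigma^2$. By Lemma \ref{cited}(d),
\begin{equation}\label{ref}
dO_s=(\theta+\epsilon_s)\,ds+\sqrt2\sigma\,dW_s,\qquad E\int_0^1|\epsilon_s|^2ds\le2D,
\end{equation}
where $\epsilon_s$ is adapted and $W$ is a Brownian motion in the filtration of $O$. We enlarge this filtration by the independent Brownian motions used below, which preserves \eqref{ref}.

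\emph{Step 2: The feedback.} Divide $[0,1]$ into $N$ equal intervals, and let $\underline s$ be the left endpoint of the interval containing $s$. Start from $y_0=0$ and write $A_s=A(\underline s,y_{\underline s})$. For each interval, make a probe of effort $\tau/N$ at $(\underline s,y_{\underline s})$. By \eqref{probe}, its output divided by $N$ is the increment over that interval of
\[
dG_s=\big(A_s\theta+\nabla U(\underline s,y_{\underline s})\big)ds+\delta\sigma\,dW'_s,
\]
where $W'$ is a Brownian motion independent of $O$. Define the discrepancy by $X_0=0$ and
\begin{equation}\label{disc}
dX_s=dG_s-A_s\,dO_s=u_s\,ds+\delta\sigma\,dW'_s-\sqrt2\sigma A_s\,dW_s,\qquad u_s=\nabla U(\underline s,y_{\underline s})-A_s\epsilon_s .
\end{equation}
Its noise has a known covariance rate, at most $4\sigma^2I$. Put $\Theta=\sqrt\eta/(2\sigma)$. Update $y$ by $-\Theta\,dX_s$, plus additional Brownian noise whose covariance rate brings the total to $\eta I$. By L\'evy's characterization,
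\begin{equation}\label{state}
dy_s=-\Theta u_s\,ds+\sqrt\eta\,dB_s
\end{equation}
for a Brownian motion $B$. The scheme itself needs these processes only at the grid times.

By \eqref{heat} and \eqref{state}, the second-order term in It\^o's formula for $U(s,y_s)$ cancels against the time derivative. Therefore
\[
\Theta\,E\int_0^1\nabla U(s,y_s)^Tu_s\,ds=U(0,0)-EU(1,y_1)\le2\omega .
\]
We have $E\int|u_s|^2ds\le8\omega^2+4D$, so $E|y_s-y_{\underline s}|^2=O(1/N)$ uniformly in $f$. Also $\nabla U$ is Lipschitz in $(s,y)$, with a constant depending only on $d$ and $\omega$. Hence we can choose $N$, independently of $f$, so that replacing $(s,y_s)$ by $(\underline s,y_{\underline s})$ changes the left side by at most $\omega$. Since
\[
\nabla U(\underline s,y_{\underline s})^Tu_s=|u_s|^2+\epsilon_s^TA_su_s\ge\tfrac12|u_s|^2-\tfrac12|\epsilon_s|^2,
\]
we obtain
\begin{equation}\label{energy}
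E\int_0^1|u_s|^2ds\le2D+12\,\omega\sigma/\sqrt\eta .
\end{equation}

\emph{Step 3: The matrix $A_s$ stays near $A_0$.} For a unit vector $z$, Gaussian integration by parts and Bessel's inequality give
\[
\sum_{k=1}^d|\partial_{y_k}A(s,y)\,z|^2=\frac1{1-\eta s}\sum_{k=1}^d\Big|E\big[Z_k\,\mathrm D\chi(y+\sqrt{1-\eta s}\,Z)\,z\big]\Big|^2\le2 .
\]
This has two consequences. First, $\mathrm D\chi$ is a symmetric Jacobian, so $\partial_{y_k}A_{ij}$ is symmetric in $i,j,k$. The left side thus equals $\|\sum_kz_k\partial_{y_k}A\|_\HS^2$, and so
\begin{equation}\label{lip}
\|A(s,y)-A(s,y')\|_\HS^2\le2|y-y'|^2 .
\end{equation}
Second, $\sum_k(\partial_{y_k}A)^2\preceq2I$. By \eqref{heat}, $M_s=A_0-A(s,\sqrt\eta B_s)$ is a bounded martingale starting from $0$. For symmetric matrices $M$ and $H$, the second derivative of $\tr e^{M+tH}$ at $t=0$ is at most $\tr(e^MH^2)$. It\^o's formula and Gronwall's inequality then give $E\tr e^{tM_s}\le d\,e^{\eta t^2}$ for all real $t$. Hence
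\begin{equation}\label{tail}
P(\|M_s\|_\op>\delta)\le2d\exp(-\delta^2/(4\eta)).
\end{equation}

Let $\Delta_s$ be the nearest symmetric matrix to $A_0-A_s$, in Hilbert--Schmidt norm, with $\|\Delta_s\|_\op\le\delta$. It is known to the scheme. Put $\Delta'_s=A_0-A_s-\Delta_s$. Comparing $A_0-A_s$ with $M_{\underline s}$, and using \eqref{lip} and $\|M_s\|_\HS^2\le d$, we get
\[
\|\Delta_s'\|_\HS^2\le4\,|y_{\underline s}-\sqrt\eta B_{\underline s}|^2+2d\,1_{\{\|M_{\underline s}\|_\op>\delta\}} .
\]
By \eqref{state} and \eqref{tail},
\begin{equation}\label{excess}
\sigma^2E\|\Delta'_s\|_\HS^2\le\eta\,E\int_0^1|u_t|^2dt+4\sigma^2d^2\exp(-\delta^2/(4\eta)).
\end{equation}

\emph{Step 4: The output.} From \eqref{ref} and \eqref{disc},
\begin{align*}
O_1+A_0^{-1}X_1=\theta&+\int_0^1(\epsilon_s+A_0^{-1}u_s)\,ds+\sqrt2\sigma A_0^{-1}\int_0^1\Delta'_s\,dW_s\\
&+A_0^{-1}\int_0^1\big(\delta\sigma\,dW'_s+\sqrt2\sigma\Delta_s\,dW_s\big).
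\end{align*}
Since $\|A_0^{-1}\|_\op\le2$, the second line has a known covariance rate, at most $12\delta^2\sigma^2I$. Add further Brownian noise to bring this rate to $16\delta^2\sigma^2I$, and output the result. By L\'evy's characterization, the second line together with the added noise is exactly $4\delta\sigma$ times a standard normal vector. By \eqref{ref}, \eqref{energy}, \eqref{excess} and It\^o's isometry, the sum of the two integral terms in the first line has second moment at most $D'$, for a suitable absolute constant $C_0$.

Finally, $\theta$ cancels in \eqref{disc}. The output error is therefore a finite sum of $\widehat\theta-\theta$, the bounded vectors $\nabla U$, and the measurement and auxiliary noises, each multiplied by a bounded matrix. This proves stability.
\end{proof}

It remains to supply the reference estimate. We obtain it from the same lemma at a smaller step size, and so on. The assumption $\beta>2$ makes the resulting errors summable.

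\begin{proof}[Proof of the upper bound in Theorem \ref{thm:seq}]
Fix $F$ of dimension $d$, and apply Lemma \ref{tunable} to an isometry $J$ onto $F$. Choose $\delta\in(0,1/4)$, depending only on $\beta$, so that
\[
2^{(\beta-1)/2}(4\delta)^{\beta-2}\le1/(2C_0).
\]
Put $\sigma_0^2=d^{-1-1/\beta}$, and for $j\ge1$ put
\[
\sigma_j=(4\delta)^{-j}\sigma_0,\qquad\tau_j=2^{-j},\qquad h_j^2=\frac{128}{d\tau_j\delta^2\sigma_j^2},\qquad\omega_j=h_j^{\beta-1}.
\]
Since $d^{-(\beta-1)/2}\sigma_0^{2-\beta}=d^{-1/\beta}$, we have
\begin{equation}\label{geom}
\omega_j\sigma_j\le C(2C_0)^{-j}d^{-1/\beta}.
\end{equation}
Choose $\eta_j=c/(j+\log d)$, with $c\le1/2$ small enough that
\[
\sigma_j^2d^2\exp(-\delta^2/(4\eta_j))\le(2C_0)^{-j}d^{-1/\beta}\quad\text{for all }j\ge1 .
\]

Start at a level $k$ with a single probe at $(0,0)$, of step size $h_k$ and effort $\tau_k$. Multiply it by $A_0^{-1}$ and add noise to reach covariance $\sigma_k^2I$. This is a stable $(\sigma_k,D_k)$-estimate with $D_k=16\omega_k^2$. Then apply Lemma \ref{refine} with $(\sigma,\tau,\eta)=(\sigma_j,\tau_j,\eta_j)$ for $j=k,k-1,\ldots,1$. The total effort is $1$. The result is a $(\sigma_0,D_0)$-estimate $\widehat\theta$ with
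\[
D_0\le16\,C_0^k\omega_k^2+C\,d^{-1/\beta}\sum_{j\ge1}2^{-j}\sqrt{j+\log d}.
\]
By \eqref{geom}, the first term tends to $0$ as $k\to\infty$. For a large enough fixed $k$,
\[
E|\widehat\theta-\theta|^2\le2D_0+2d\sigma_0^2\le C\sqrt{\log3p}\ d^{-1/\beta}.
\]

Since $T$ is symmetric and acts as the identity on $V$, we have $P_V\theta=tP_VJ^Tv$. Thus $t^{-1}JP_V\widehat\theta$ estimates $P_{JV}v$ with MSE at most
\[
C\sqrt{\log3p}\ d^{-1/\beta}\,t^{-2}\le C(\log3p)^{5/2}\,\Psi^\seq .
\]
Lemma \ref{reduction} completes the proof.
\end{proof}

\subsection{Norms with Symmetries}\label{sec:symmetric}
A volume argument gives $e_m(P_FK)\le3\cdot2^{-(m-1)/\dim F}e_1(P_FK)$. Hence $\Psi^\fix\le Cp^{1/\beta}\Psi^\seq$. So for every norm the gain from sequential sampling is at most $p^{1/\beta}$, up to logarithms. The gain takes a simple form when $K$ has enough symmetries.

\begin{theorem}\label{thm:sym}
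Suppose $K$ is invariant under a group of orthogonal matrices whose only invariant subspaces are $\{0\}$ and $\R^p$. Then, for $n\ge n_0(K,\beta,\kappa)$,
\[
\frac12\le\frac{R^\fix(n)\,e_1(K)^2}{p^{2-1/\beta}\varrho_n}\le C(\log3p)^2,\qquad
c\le\frac{R^\seq(n)\,\Gamma(K)^2}{p^{2-1/\beta}\varrho_n}\le C(\log3p)^{9/2}.
\]
Consequently, up to logarithmic factors, the best linear estimator with a fixed design exceeds the sequential minimax risk by the factor $\sup_mm^{1/\beta}(e_m(K)/e_1(K))^2$.\hfill\qed
\end{theorem}

The proof is in Appendix \ref{missing}. The hypothesis holds for every norm invariant under signed permutations of the coordinates, and for every unitarily invariant matrix norm.

Table \ref{tab} lists the results for $\beta=3$. They follow from the known orders of the entropy numbers for $m\le p$, since the volume bound controls larger $m$. For $\ell_q$, these orders are $m^{1/2-1/q}$ when $q\le2$ and $p^{1/2-1/q}$ when $q\ge2$, up to logarithms \cite{schutt}. For $N\times N$ matrices, with $p=N^2$, they are $\min\{1,\sqrt{N/m}\}$ for the nuclear norm and $\sqrt N$ for the spectral norm \cite{hinrichs}.

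\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Norm in the remainder & Fixed designs & Sequential designs\\
\hline
$\ell_q$, $1\le q\le3/2$ & $p^{5/3}$ & $p^{5/3}$\\
$\ell_q$, $3/2\le q\le2$ & $p^{5/3}$ & $p^{1/3+2/q}$\\
$\ell_q$, $2\le q\le\infty$ & $p^{2/3+2/q}$ & $p^{1/3+2/q}$\\
nuclear & $p^{5/3}$ & $p^{3/2}$\\
spectral & $p^{7/6}$ & $p^{5/6}$\\
\hline
\end{tabular}
\caption{Large-sample minimax risks for a cubic remainder, in units of $(ab/n)^{2/3}$ and up to powers of $\log p$. Coordinatewise CFD has worst-case risk of order $p^{5/3}$ in every row.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined the large-sample minimax risk of black-box gradient estimation under a pointwise Taylor-remainder bound, for every norm and every order $\beta>2$, up to powers of $\log p$. Kolmogorov widths govern fixed designs and entropy numbers govern sequential ones. In particular, the polynomial gaps in \cite{lam} are closed for all three norms considered there.

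The results have some limitations. We did not remove the logarithmic factors. The sequential upper bound assumes a bounded fourth moment of the noise, which affects only the threshold $n_0$. We did not quantify this threshold, and our construction may use exponentially many design points, so it identifies the statistical limit without providing a practical algorithm. It also uses $a$, $b$, $\beta$ and $K$. Efficient versions, and the case $\beta\le2$, remain to be studied.

\newpage
\appendix
\section*{Appendix}
\section{Useful Results}\label{useful}

\begin{lemma}\label{cited}
The following hold, with absolute constants $c,C>0$.
\begin{enumerate}
\item[(a)] (Van Trees inequality \cite{gill}.) Let $v\sim\Nor(0,\varsigma^2I_d)$. Suppose we observe $g_j(v)+\Nor(0,b)$ for $j=1,\ldots,n$, with independent noises, where the $g_j$ are smooth with bounded gradients. Then every estimator satisfies
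\[
E|\widehat v-v|^2\ge\frac{d^2}{b^{-1}\sum_jE|\nabla g_j(v)|^2+d/\varsigma^2}.
\]
\item[(b)] (Sudakov's inequality, \cite{ledoux} Chapter 3.) If the points of a finite set $S$ have pairwise Euclidean distances at least $\epsilon$, then $E\max_{x\in S}x^TZ\ge c\,\epsilon\sqrt{\log|S|}$.
\item[(c)] (Pisier's inequality, \cite{pisier} Chapter 2.) Let $\|\cdot\|_Q$ be any norm on $\R^p$, let $\Phi:\R^d\to\R^p$ be bounded and measurable, and let $M=E[\Phi(Z)Z^T]$. Then
\[
\big(E\|MZ\|_Q^2\big)^{1/2}\le C\log(3p)\,\big(E\|\Phi(Z)\|_Q^2\big)^{1/2}.
\]
\item[(d)] (F\"ollmer's drift \cite{follmer,lehec}.) Suppose the law of a continuous $\R^d$-valued process $(X_s)_{0\le s\le1}$ has finite Kullback--Leibler divergence $H$ from Wiener measure. Then $X_s=\int_0^su_t\,dt+W_s$, where $u$ is adapted and $W$ is a Brownian motion in the filtration of $X$, and $E\int_0^1|u_t|^2dt=2H$.
\item[(e)] (Matrix Chernoff bound \cite{tropp}.) Let $M_1,\ldots,M_k$ be independent random $p\times p$ matrices with $0\preceq M_i\preceq I$ and $\sum_iEM_i=\mu I$. Then $\sum_iM_i\succeq\mu I/2$ with probability at least $1-p\,e^{-\mu/8}$.
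\end{enumerate}
\end{lemma}

\section{Missing Proofs}\label{missing}

\begin{proof}[Proof of Lemma \ref{reduction}]
Apply the hypothesis to $\R^p$, then to the orthogonal complement of the resulting subspace, and so on. This splits $\R^p$ into $k\le1+\log_2p$ orthogonal subspaces, each with its own scheme. The function $t^{-\beta}f(tx)$ is again canonical, with gradient $t^{1-\beta}v$. A measurement of it with effort $\tau$ requires effort $t^{-2\beta}\tau$ for $f$. Run all $k$ schemes on this function with $t^{2\beta}=k$. This gives one stable scheme that estimates $v$ with MSE at most $k^{2-1/\beta}M$.

We now implement this scheme in the original model. By Lagrange interpolation, there are numbers $c_0,\ldots,c_{\lceil\beta\rceil-1}$ such that $\sum_jc_jg(jx)=\nabla g(0)^Tx$ for every polynomial $g$ of degree less than $\beta$. We refer to $\sum_jc_jY(jx)$ as one call at $x$. Its mean is $v^Tx+r(x)$ with $|r(x)|\le Ca\|x\|^\beta$. Its variance is at most $Cb$, and its fourth central moment is at most $C\kappa b^2$.

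Put $n'=\lfloor n/(2\lceil\beta\rceil)\rfloor$, so that $2n'$ calls are available. Rescaling as in Section \ref{sec:setting}, we may assume that $|r(x)|\le\|x\|^\beta$, that a call has variance at most $n'/2$, and that its fourth central moment is at most $C\kappa(n')^2$. Undoing the rescaling multiplies the MSE by at most $C\varrho_n$.

To imitate a measurement of effort $\tau$, average $N=\lceil\tau n'+\sqrt{n'}\,\rceil$ calls. The number of measurements is fixed and their efforts sum to at most $1$, so at most $2n'$ calls are used when $n$ is large. The average has variance at most $1/(2\tau)$. This already suffices for linear schemes with fixed points and efforts.

For a general scheme, let $\widehat s^2$ be the sample variance of the $N$ calls, truncated at $n'/2$. Add $(1/\tau-\widehat s^2/N)^{1/2}$ times an independent standard normal variable to the average. Let $\zeta$ be $\sqrt\tau$ times the total error. Given the calls, $\zeta$ is normal with variance $1-\tau\widehat s^2/N\ge1/2$, and its mean is $\sqrt\tau$ times the error of the average.

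Let $s^2$ be the true variance of a call. The fourth-moment bound, Lyapunov's central limit theorem and Chebyshev's inequality give two facts, uniformly over $f$, $x$, $\tau$ and $\mathcal B$. The conditional mean of $\zeta$ can be coupled with a $\Nor(0,\tau s^2/N)$ variable so that their difference tends to zero in probability. Also $\tau(\widehat s^2-s^2)/N$ tends to zero in probability. Since the conditional variance is at least $1/2$, the law of $\zeta$ tends to $\Nor(0,1)$ in total variation, uniformly. Its fourth moment is uniformly bounded.

These statements hold conditionally on the past. Hence the joint law of the finitely many noises converges in total variation to its law in the canonical problem. By stability, the squared error is uniformly integrable. The worst-case MSE is therefore at most $2k^{2-1/\beta}M$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
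The lower bounds follow by taking $F=\R^p$ in \eqref{psi}. For the upper bounds, let $g$ be Haar distributed on the closure of the group, and let $F$ have dimension $d$. The eigenspaces of $EP_{gF}$ are invariant under the group, so $EP_{gF}=(d/p)I$. Each set $P_{gF}K$ is isometric to $P_FK$. Averaging $|P_{gF}x|^2$ for a point $x\in K$ of maximal length gives $e_1(P_FK)^2\ge(d/p)\,e_1(K)^2$. Thus $\Psi^\fix=p^{2-1/\beta}/e_1(K)^2$.

Next put $k=\lceil8(p/d)\log3p\rceil$. By Lemma \ref{cited}(e), there are $g_1,\ldots,g_k$ with
\[
\sum_iP_{g_iF}\succeq\frac{kd}{2p}I .
\]
Cover each $P_{g_iF}K$ by $2^{m-1}$ balls of radius $e_m(P_FK)$. These covers partition $K$ into at most $2^{k(m-1)}$ cells, each of diameter at most $\sqrt{8p/d}\;e_m(P_FK)$. Given $j\ge1$, take $m=\lceil j/k\rceil$, so that $k(m-1)\le j-1$ and $j\le km$. Then
\[
j^\gamma e_j(K)\le k^\gamma\sqrt{8p/d}\ \Gamma(P_FK).
\]
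Taking the supremum over $j$ and using $\beta>2$, we obtain
\[
\frac{d^{2-1/\beta}}{\Gamma(P_FK)^2}\le C(\log3p)^{1/\beta}\,\frac{d^{1-2/\beta}\,p^{1+1/\beta}}{\Gamma(K)^2}\le C(\log3p)^{1/\beta}\,\frac{p^{2-1/\beta}}{\Gamma(K)^2}.
\]
The result now follows from Theorems \ref{thm:fixed} and \ref{thm:seq}.
\end{proof}

\end{document}
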